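# Continuous Information Disclosure by Many Competing Sellers: Exact Thresholds and a Logarithmic Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sellers in a sharing system give up privacy when they describe their commodities, and the amount they reveal shapes the price competition that follows. Ding, Fang, and Huang solved this game for two sellers with continuous disclosure, and for many sellers with all-or-nothing disclosure. Without capacity limits, at most one seller discloses in either case. They left open the case of many sellers with continuous disclosure. We study its pure subgame perfect equilibria, assuming a uniform estimation bias, unlimited capacities, positive linear privacy costs, and a buyer who always purchases. For every $N\ge3$, we give closed-form necessary and sufficient conditions for an all-or-nothing profile to be an equilibrium. We then determine the order of the largest possible number of disclosing sellers. If each marginal privacy cost is at least a fraction $\underline c\le1$ of the width of the bias range, at most $6+2\log_2(1/\underline c)$ sellers disclose. Conversely, in some such markets $\min\{N-2,\lfloor\log_{400}(1/\underline c)\rfloor\}$ sellers disclose, all but one of them partially.

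## I. Introduction

### A. Background and Motivations

A host on an accommodation platform can post a few photographs or many, and a worker on a labor platform can give a short or a long account of his experience. Each added detail costs privacy. It also replaces part of the buyer's guess by a fact. Since buyers guess differently, sellers who reveal different amounts attract different buyers.

Ding, Fang, and Huang [1] modeled this as a game of disclosure followed by pricing. Their Theorem 1 characterizes the two-seller game with disclosure levels in $[0,1]$. In its equilibria, either nobody discloses or exactly one seller discloses everything. For $N$ sellers, they therefore restricted the levels to $\{0,1\}$. Their Theorem 2 finds that, with unlimited capacities, again at most one seller discloses. They named continuous disclosure in the general setting as future work.

The restriction matters once there are three sellers. A third seller can take a position between a silent rival and a fully transparent one, and so avoid direct competition with both.

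### B. Model and Problem Formulation

We keep the payoffs of [1] and allow any number of sellers, with arbitrary qualities and arbitrary positive privacy costs. Each may choose any level in $[0,1]$. The estimation bias is uniform, capacities are unlimited, and the buyer always purchases. We ask two questions about pure subgame perfect equilibria:

- *When does all-or-nothing disclosure survive the option of disclosing partially?*
- *How many sellers can disclose at once, and how do they divide the market?*

### C. Contributions

- **Exact thresholds.** For $N\ge3$, Theorem 1 characterizes all equilibria with levels in $\{0,1\}$, against deviations in $[0,1]$. Partial disclosure adds exactly one closed-form condition for each silent seller.
- **A logarithmic upper bound.** Theorem 2 shows that $O(1+\log(1/\underline c))$ sellers disclose when all normalized costs are at least $\underline c\le1$, whatever $N$ and the qualities are. If at least two sellers stay silent, the shares of the disclosing sellers satisfy a Fibonacci-type growth inequality.
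- **A construction of matching order.** For every $m\ge2$ and $N\ge m+2$, Theorem 3 gives a market with costs at least $400^{-m}$ in which $m$ sellers disclose, $m-1$ of them partially.

The pricing stage need not have a unique equilibrium, and all three theorems hold for every selection of pure pricing equilibria. We do not claim that every market has a pure equilibrium, and we do not list all equilibria with two or more disclosing sellers.

### D. Related Work

*1) Disclosure under competition.* Board [2] and Cheong and Kim [3] showed how competition can lead sellers to withhold information. The closest work is [1], from which we take the model. Table I compares the results.

**Table I. Results without capacity limits**

| Reference | Sellers | Levels | Largest number who disclose |
|---|---|---|---|
| [1, Theorem 1] | $2$ | $[0,1]$ | $1$ |
| [1, Theorem 2] | $N$ | $\{0,1\}$ | $1$ |
| This paper | $N\ge3$ | $[0,1]$ | $\Theta(\min\{N,1+\log(1/\underline c)\})$ |

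*2) Vertical differentiation.* After a change of variables, the game is a quality-then-price game with Mussa–Rosen preferences [4] and seller-specific linear costs. Related duopolies are solved in [5], [6]. Gabszewicz and Thisse [7] and Shaked and Sutton [8] found that price competition alone can limit the number of firms. That mechanism fails when some buyer is indifferent among all products sold at cost, which our model allows.

Shaked and Sutton [9] bounded the largest market share from below by letting a firm raise its quality. We borrow the idea of testing an equilibrium by such a jump, and apply it to each pair of neighbors. Self-similar quality ladders appear in the sequential entry model of Auer and Sauré [10]. Our ladder must withstand every relocation in a simultaneous game.

Section II gives the model and Section III analyzes pricing. Sections IV and V answer the two questions, and Section VI concludes. Proofs are in the appendices.

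## II. System Model

### A. Strategies and Payoffs

There are $N\ge2$ sellers. Seller $i$ has quality $Q_i$ and marginal privacy cost $c_i>0$. He chooses a level $\alpha_i\in[0,1]$ and a price $p_i\ge0$. He *discloses* if $\alpha_i>0$ and is *silent* otherwise. Buying from him gives the buyer

$$\alpha_iQ_i+(1-\alpha_i)(Q_0+\epsilon)-p_i,\qquad \epsilon\sim U(-\epsilon_0,\epsilon_0).$$

As in [1, Lemma 1], she buys from a seller with the best offer. She breaks ties in favor of the highest price, and then uniformly. This rule gives the usual Bertrand outcome when two levels coincide.

We measure prices and costs in units of $2\epsilon_0$ and put

$$x=\frac{\epsilon_0-\epsilon}{2\epsilon_0}\sim U(0,1),\qquad t_i=\frac{Q_0+\epsilon_0-Q_i}{2\epsilon_0}.$$

A smaller $t_i$ means a better quality. Up to a term common to all sellers, a buyer of type $x$ obtains

$$\ell_i(x)=\alpha_i(x-t_i)-p_i=\alpha_ix-P_i,\qquad P_i=\alpha_it_i+p_i .$$

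We call $\ell_i$ the *line* of seller $i$ and write $u=\max_i\ell_i$. His *share* $s_i$ is the probability that he sells. His revenue is $R_i=p_is_i$ and his profit is $R_i-c_i\alpha_i$. He is *active* if $R_i>0$.

### B. The Two-Stage Game

Sellers simultaneously choose levels in Stage I-a and then prices in Stage I-b. The buyer chooses in Stage II.

**Definition 1.** Select a pure pricing equilibrium for every profile of levels. A profile $\boldsymbol\alpha$ is an *equilibrium* if, under this selection, no seller gains by changing his level.

A silent seller earns a nonnegative profit. Hence every disclosing seller is active at an equilibrium.

## III. Sellers' Pricing Competition in Stage I-b

**Lemma 1.** *Every profile of levels has a pure pricing equilibrium. In any such equilibrium, resetting the prices of inactive sellers to zero preserves the equilibrium and all revenues. With this convention, the following hold.*

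*(a) Each level has at most one active seller. A seller with a positive share whose line coincides with no other is active. If two or more sellers are silent, they all charge zero.*

*(b) Let an active seller $j$ serve $[x^-,x^+]$, and let $D^\pm$ be the jumps in the slope of $u$ at $x^\pm$. Then $p_j(1/D^-+1/D^+)\le s_j$. A term is omitted if its endpoint is $0$ or $1$.*

*(c) Suppose also that no other line coincides with $\ell_j$. Let $E^\pm$ be the least slope difference between $\ell_j$ and another line meeting it at $x^\pm$. Then $s_j\le p_j(1/E^-+1/E^+)$. A term is omitted if there is no such line.*

*(d) Let $j$ be active, and let $k,k'$ have positive shares, with $\alpha_k<\alpha_j<\alpha_{k'}$. Let $C$ be the value at $\alpha_j$ of the chord through $(\alpha_k,P_k)$ and $(\alpha_{k'},P_{k'})$. Put $1/h=1/(\alpha_j-\alpha_k)+1/(\alpha_{k'}-\alpha_j)$. Then*

$$2p_j\le C-\alpha_jt_j,\qquad R_j\le (C-\alpha_jt_j)^2/(4h).$$

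*Equality holds if $j$ is the only seller with a level in $(\alpha_k,\alpha_{k'})$.*

Appendix I contains the proof. We use the zero-price convention throughout.

Suppose all disclosing sellers are active. Label them so that $0=\alpha_0<\alpha_1<\dots<\alpha_m$, and put $d_k=\alpha_k-\alpha_{k-1}$. Seller $k$ serves $[z_{k-1},z_k]$, where $z_m=1$, and the silent sellers serve $[0,z_0]$. Lemma 1 gives

$$p_k=h_ks_k,\qquad \frac1{h_k}=\frac1{d_k}+\frac1{d_{k+1}},\qquad\text{whenever }z_{k-1}>0, \tag{1}$$

with $1/d_{m+1}=0$. If $z_0=0$ and $m\ge2$, then $p_1\le d_2s_1$. An active silent seller charges $d_1z_0$.

Our main tool bounds what a seller earns by copying a neighbor's level.

**Lemma 2.** *Consider a pricing equilibrium in which all disclosing sellers are active. Let $i,k$ be disclosing sellers with adjacent levels. Put $d=|\alpha_i-\alpha_k|$ and $A=P_k-\alpha_kt_i$, and suppose*

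$$0<\pi\le\min\{ds_i,\ A-d\max(s_i,s_k)\}.$$

*If $i$ moves to level $\alpha_k$, his revenue is at least $\pi(s_i+s_k)$ in every pricing equilibrium that follows.*

Appendix II contains the proof. Here $A$ is the price at which $i$ would reproduce the offer of $k$. The bound allows for all price responses, including those that drive other sellers out.

## IV. Basic Setting: All-or-Nothing Equilibria

Write $y^+=\max(y,0)$ for the positive part. For $\nu\in\{1/2,1\}$, define

$$V_\nu(t,Z,T)=(v-t)^+(Z-\nu v^+)^+,\qquad v=\min\Big\{T,\frac{(t+Z)^+}{1+\nu}\Big\}.$$

Let $\mathbf e_i$ be the profile in which $i$ discloses fully and all others are silent.

**Theorem 1.** *Let $N\ge3$. Put $\nu=1/2$ if $N=3$ and $\nu=1$ if $N\ge4$. For every selection of pricing equilibria:*

*i) The profile $\mathbf 0$ is an equilibrium if and only if $c_i\ge V_1(t_i,1,\infty)$ for all $i$.*

*ii) The profile $\mathbf e_i$ is an equilibrium if and only if $c_i\le V_1(t_i,1,\infty)$ and, for all $j\ne i$,*

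$$c_j\ge\max\Big\{V_\nu(t_j,1,t_i),\ V_\nu\Big(t_j,\frac{(1+t_i)^+}{2},\infty\Big)\Big\}. \tag{2}$$

*iii) No other profile in $\{0,1\}^N$ is an equilibrium. A sole disclosing seller can have $\alpha_i<1$ only if $c_i=V_1(t_i,1,\infty)$.*

Appendix III contains the proof. The two terms in (2) correspond to two deviations.

- With the first, $j$ discloses fully and replaces $i$. When $Q_i\ge Q_0+\epsilon_0$, the resulting condition is $Q_i\ge Q_j-c_j$ in the original units, as in [1, Theorem 2].
- With the second, $j$ discloses very little and sells to the buyers whom $i$ does not serve. This term has no counterpart in the binary game. It vanishes when $Q_i\ge Q_0+3\epsilon_0$.

The value $2\epsilon_0V_1(t_i,1,\infty)$ agrees with the cost threshold of [1, Theorem 2] for $Q_i>Q_0+\epsilon_0$. It is also positive for $Q_0-\epsilon_0<Q_i\le Q_0+\epsilon_0$, a range not listed there.

For example, take $N\ge4$ identical sellers with quality $Q_0$ and cost $c$. Then $\mathbf e_i$ is an equilibrium exactly when $1/64\le c\le1/16$. For $c<1/64$, no all-or-nothing equilibrium exists.

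## V. General Setting: Many Disclosing Sellers

### A. How Many Sellers Can Disclose?

If $z_{k-1}>0$, then (1) and nonnegative profit give $c_k\alpha_k\le h_ks_k^2\le\alpha_ks_k^2$. Thus

$$s_k\ge\sqrt{c_k}. \tag{3}$$

If all costs are at least $1$, it follows that $m\le1$, which is the case treated in Theorem 1. For costs at least $\underline c$, (3) gives only $m\le1+\underline c^{-1/2}$. Sellers' freedom to change levels yields an exponentially smaller bound. Let $\varphi=(1+\sqrt5)/2$.

**Theorem 2.** *Let $N\ge2$, $0<\underline c\le1$, and $c_i\ge\underline c$ for all $i$. Consider any equilibrium, under any selection, in which $m$ sellers disclose.*

*i) We have $m\le6+2\log_2(1/\underline c)$.*

*ii) If at least two sellers are silent, then $m\le2+\frac12\log_\varphi(1/\underline c)$ and*

$$s_{k+1}\ge\min\{s_k+s_{k-1},\ \varphi s_k\}\qquad(2\le k<m). \tag{4}$$

*If also $z_0>0$, then $s_k\ge\varphi^{k-1}s_1$ for $1\le k\le m$.*

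Appendix IV contains the proof. By part i), the hypothesis of part ii) is automatic when $N\ge8+2\log_2(1/\underline c)$. Behind (4) is the fact that a seller would copy the neighbor above him unless that neighbor held a much larger share.

### B. Equilibria with Many Partial Disclosures

**Theorem 3.** *Let $m\ge2$ and $N\ge m+2$. There are qualities, and costs $c_i\ge400^{-m}$, for which*

$$\boldsymbol\alpha=(1,10^{-1},\dots,10^{-(m-1)},0,\dots,0)$$

*is an equilibrium under every selection of pricing equilibria. Each disclosing seller has $|Q_i-Q_0|<\epsilon_0$.*

Appendix V contains the proof. Better sellers disclose more in this construction, and a seller who jumps above a better rival sells nothing. The delicate deviation is a small increase in disclosure. It can drive out sellers several steps below and so soften the nearest rival's pricing. The parameters make this gain smaller than the deviator's direct loss at every depth.

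### C. Comparison of the Bounds

Let $M(N,\underline c)$ be the largest number of disclosing sellers at an equilibrium, over all $N$-seller markets with costs at least $\underline c$.

**Corollary 1.** *For $N\ge3$ and $0<\underline c\le1$,*

$$\min\{N-2,\lfloor\log_{400}(1/\underline c)\rfloor\}\le M(N,\underline c)\le\min\{N,\ 6+2\log_2(1/\underline c)\},$$

*and $M(N,\underline c)=\Theta(\min\{N,1+\log(1/\underline c)\})$.*

*Proof.* Theorem 1 gives $M\ge1$: take $t_1=-1$, all other $t_j=2$, and all costs equal to $1$. The rest follows from Theorems 2 and 3. ∎

## VI. Conclusion

With many sellers and continuous levels, disclosure need be neither all-or-nothing nor confined to one seller. We determined exactly when all-or-nothing profiles remain equilibria. We also showed that, given enough sellers, the largest number who disclose is logarithmic in the inverse privacy cost. The best constant in this law remains open, as do the extensions to limited capacities and nonuniform biases.

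## Appendix I: Proof of Lemma 1

The zero-price line of an inactive seller lies weakly below $u$, since otherwise a small positive price would be profitable. Resetting his price therefore leaves $u$ unchanged. By the tie rule it leaves all revenues unchanged, and it can only reduce the revenues from other sellers' deviations.

Existence follows from the standard quasiconcavity argument (cf. [11]). At each level keep one seller with the least $\alpha_it_i$, and let the others charge zero. Cap his price by a large constant, and also by his advantage in $\alpha_it_i$ over the next seller at his level, if there is one. The kept sellers have distinct slopes. Their shares are thus continuous, and concave in their own prices where positive. Revenues are quasiconcave, so Kakutani's theorem gives an equilibrium of the capped game.

Reset inactive prices to zero. The large constant does not bind: a seller who shares the market charges at most $1$ by the argument for (b), and a seller with the whole market faces zero prices. Exceeding the other cap loses all buyers. The sellers who were not kept cannot sell at a positive price. This proves existence.

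For (a), two active sellers at one level would have the same line and price, and either could undercut the other. A seller with a positive share and no coinciding line keeps a positive share after a small price increase. An active silent seller would lose all buyers to a second silent seller, who is inactive and charges zero.

Parts (b) and (c) say that a small price cut and a small price increase, respectively, are unprofitable.

For (d), the real numbers $x$ at which $\ell_j$ exceeds both $\ell_k$ and $\ell_{k'}$ form an interval of length $(C-P_j)/h$. So $hs_j\le C-\alpha_jt_j-p_j$. Part (b) gives $p_j\le hs_j$, and both bounds follow. If $j$ is the only seller in between, (b) and (c) give equality throughout. ∎

## Appendix II: Proof of Lemma 2

Primes denote the new pricing equilibrium. For $j\ne i,k$, let $r_j=p_j-p_j'$ be the price cut.

*Step 1: a seller who cuts his price loses share.* We claim that

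$$r_j>0\ \Longrightarrow\ r_j\le|\alpha_j-\alpha_k|\,(s_j-s_j'). \tag{5}$$

Such a seller was active and is alone at his level. The move creates no new level. If $p_j=h_js_j$, with $h_j=d_1$ for a silent seller, then Lemma 1(c) gives $p_j'\ge h_js_j'$. The only other case is $j=1$ with $z_0=0$. After his cut, no flatter line meets his line on $[0,1]$. So $p_1'\ge d_2s_1'$, whereas $p_1\le d_2s_1$. In each case the coefficient is at most $|\alpha_j-\alpha_k|$, which proves (5).

The remaining steps are symmetric under reflection of the type axis, so assume $\alpha_k>\alpha_i$. Let $I=[y^-,y^+]$ be the union of the old intervals of $i$ and $k$, and put $\bar s=s_i+s_k$. Define

$$q=\min(\pi,p_i'),\qquad\Delta^+=A-q,\qquad\Delta^-=\Delta^+-ds_i\ge0,\qquad L=\ell_k+\Delta^+ .$$

Then $L$ is the deviator's line at price $q$, and $L(y^\pm)=u(y^\pm)+\Delta^\pm$. We have $\ell_i'\le L$. Also $\ell_k'\le L$, because $p_k\le ds_k\le\Delta^+$.

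*Step 2: every new line is at most $L$ on $I$.* Put $\eta_j=r_j-\Delta^+$ for sellers above $k$, and $\eta_j=r_j-\Delta^-$ for sellers below $i$. Then $\ell_j'\le L+\eta_j$ holds for $x\le y^+$ in the first group, and for $x\ge y^-$ in the second.

Suppose the largest $\eta_j$ is positive. On the old interval of that seller, $\ell'_j=u+r_j\ge L+\eta_j$. There he weakly beats $i$, $k$, and the opposite group. He also weakly beats his own group, in which his cut is the largest. His slope is unique, so he keeps his whole old share. This contradicts (5), and hence all $\eta_j\le0$.

If $p_i'\ge\pi$, the deviator could charge $\pi$ and serve $I$. A tie with $k$ requires $p_k'=0$ and is resolved in favor of $i$. The lemma follows in this case.

*Step 3: the case $p_i'<\pi$.* Now $\ell_i'=L>\ell_k'$. The deviator serves an interval $[y^--\xi^-,y^++\xi^+]$ with $\xi^\pm\ge0$, and he is active by Lemma 1(a).

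Suppose the line of $j$ meets his at $x^+=y^++\xi^+$, with slope difference $E$. Since $\ell_j(y^+)\le\ell_k(y^+)$, we have $\Delta^+\le E\xi^++r_j$.

We claim that $r_j\le E\xi^+$. Assume $r_j>0$, and let $j^*$ have the largest cut among sellers with levels at least $\alpha_j$. Only these sellers sell to the right of $x^+$, so $j^*$ keeps all his old buyers there. By (5), his old interval must begin to the left of $x^+$. At its left endpoint, $\ell'_{j^*}\ge\ell_j'$. If $j^*\ne j$, his greater slope gives $\ell'_{j^*}(x^+)>\ell_j'(x^+)$, which is impossible. So $j^*=j$, and he loses a share of at most $\xi^+$. Now (5) proves the claim.

Thus $\xi^+\ge\Delta^+/(2E^+)$, and in the same way $\xi^-\ge\Delta^-/(2E^-)$. Absent terms are read as zero. Using $E^-\ge d$ and then Lemma 1(c),

$$s_i'\ge\bar s-\frac{s_i}2+\frac{\Delta^+}2\Big(\frac1{E^+}+\frac1{E^-}\Big)\ge\frac{\bar s}2+\frac{\Delta^+s_i'}{2q}.$$

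The hypothesis gives $A\ge2\pi$, so $\Delta^+\ge2\pi-q$. Therefore $s_i'(3q-2\pi)\ge\bar sq>0$, and

$$R_i'=qs_i'\ge\frac{\bar s\,q^2}{3q-2\pi}\ge\pi\bar s .$$

The last inequality is equivalent to $(q-\pi)(q-2\pi)\ge0$. ∎

## Appendix III: Proof of Theorem 1

A sole disclosing seller faces zero prices. His revenue at level $a$ is $a\max_v(v-t_i)^+(1-v^+)^+=aV_1(t_i,1,\infty)$. This and Lemma 1(a) prove i), iii), and the condition on $c_i$ in ii). That condition implies $t_i<1$.

Put $Z_i=(1+t_i)^+/2$. Let $j$, who earns zero at $\mathbf e_i$, move to $a\in(0,1]$. It suffices to show that $\sup_aR_j/a$ is the right side of (2). Write his line as $a(x-v)$.

*Upper bound.* Suppose $j$ is active, with upper cutoff $\bar x$. His lower cutoff is $\nu v^+$. This is clear if $v\le0$ or $N\ge4$. If $N=3$ and $v>0$, the silent seller charges $a$ times his share, so the cutoff is $v/2$. Hence

$$R_j/a=(v-t_j)(\bar x-\nu v^+).$$

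If $v>0$, Lemma 1(b) gives $v-t_j\le\bar x-\nu v$. So in all cases $v\le(t_j+Z)^+/(1+\nu)$ for every $Z\ge\bar x$. The function $(v-t_j)(Z-\nu v^+)$ is nondecreasing from $t_j$ up to this bound.

If $v\le t_i$, taking $Z=1$ gives $R_j/a\le V_\nu(t_j,1,t_i)$. If $v>t_i$, then $a<1$ and $i$ is active. Whenever both are active, $p_i=(1-a)(1-\bar x)$, and indifference at $\bar x$ gives

$$\bar x=\frac{1+v}2+\frac{t_i-v}{2(1-a)}. \tag{6}$$

So $v>t_i$ implies $\bar x\le Z_i$, and then $R_j/a\le V_\nu(t_j,Z_i,\infty)$.

*The first value is attained.* Suppose it is positive, so that $t_j<t_i$. At $a=1$, seller $j$ is active, $\bar x=1$, and $v\le t_i$. If $v<t_i$, Lemma 1(c) forces $v\ge0$ and $v-t_j\ge1-\nu v$. Together with the upper bound, this gives $v=\min\{t_i,(t_j+1)^+/(1+\nu)\}$, as required.

*The second value is approached as $a\to0$.* Suppose it is positive, so that $Z_i>\nu t_j^+$. For small $a$, seller $i$ is active. Let $x$ be his lower cutoff.

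Suppose $j$ is inactive. If $x>0$, then $a(x-t_j)\le-p_0$, where the silent sellers' price satisfies $p_0=0$ for $N\ge4$ and $p_0\ge ax$ for $N=3$. Hence $x\le\nu t_j^+$ in every case. On the other hand, Lemma 1(c) gives

$$(1-a)(1-x)\le p_i\le x-t_i-a(x-t_j),$$

so $x\ge Z_i-O(a)$. This is a contradiction for small $a$.

Both sellers are therefore active. Since $v$ is bounded, (6) gives $\bar x\to Z_i>0$. If $v<0$, Lemma 1(c) would give $\bar x\le a(v-t_j)/(1-a)$, which fails for small $a$. So $v\ge0$, and Lemma 1(c) gives $v-t_j\ge(1-a)(\bar x-\nu v)$. With the upper bound, $v\to(t_j+Z_i)^+/(1+\nu)$. Thus $R_j/a\to V_\nu(t_j,Z_i,\infty)$. ∎

## Appendix IV: Proof of Theorem 2

Assume $m\ge2$ and put $\sigma=\sqrt{\underline c}$. By (3), $s_k\ge\sigma$ for $k\ge2$. Let $\kappa$ be the least $k\in\{2,\dots,m\}$ with $u(z_{k-1})\ge0$, or $m+1$ if there is none. Note that $u$ is nondecreasing.

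*Step 1: upward moves.* Let $k<m$ satisfy $z_{k-1}>0$ and $u(z_{k-1})\ge0$. Put

$$d=d_{k+1},\qquad\lambda=\frac{u(z_{k-1})}{\alpha_k}\ge0,\qquad\theta=\frac{d_k\alpha_{k+1}}{\alpha_k(d_k+d)}\in\Big[\frac{d_k}{\alpha_k},1\Big].$$

By (1), $p_k\alpha_{k+1}/\alpha_k=\theta ds_k$. For a move of $k$ to $\alpha_{k+1}$, the number $A$ of Lemma 2 is

$$A=\alpha_{k+1}(z_k-t_k)-u(z_k)=d(s_k+\lambda+\theta s_k).$$

The move is unprofitable and $c_k\le R_k/\alpha_k$. So the new revenue is at most $R_k\alpha_{k+1}/\alpha_k=\theta ds_k^2$.

Put $\pi_0=\theta ds_k^2/(s_k+s_{k+1})<ds_k$. If $A-d\max(s_k,s_{k+1})>\pi_0$, Lemma 2 with $\pi$ slightly above $\pi_0$ gives a contradiction. Hence

$$\max(s_k,s_{k+1})\ge s_k+\lambda+\theta\frac{s_ks_{k+1}}{s_k+s_{k+1}}. \tag{7}$$

The right side exceeds $s_k$, so the maximum is $s_{k+1}$.

Suppose also that $k\ge2$ and $u(z_{k-2})\ge0$. With $\rho=\alpha_{k-1}/\alpha_k$, we have $\lambda\ge\rho s_{k-1}$ and $\theta\ge1-\rho$. Therefore

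$$s_{k+1}\ge s_k+\min\Big\{s_{k-1},\frac{s_ks_{k+1}}{s_k+s_{k+1}}\Big\}.$$

For $L>0$, the inequality $L\ge1+L/(1+L)$ is equivalent to $L\ge\varphi$. So (4) holds for this $k$.

Induction now gives $s_{\kappa+j}\ge\varphi^{j-1}\sigma$. Let $n_+=m-\kappa+1$. If $n_+\ge2$, adding the last two shares gives $\varphi^{n_+-1}\sigma\le1$. In all cases,

$$n_+\le1+\tfrac12\log_\varphi(1/\underline c). \tag{8}$$

If two sellers are silent, then $u\ge0$ and $\kappa=2$. This proves (4) and the bound in ii). If also $z_0>0$, then (7) applies to $k=1$ with $\theta=1$. It gives $s_2\ge\varphi s_1$, and induction completes ii).

*Step 2: downward moves.* Let $n=\kappa-2$, and put $\beta_k=-u(z_k)/\alpha_k>0$ for $1\le k\le n$. For $2\le k\le n$, the identity $\alpha_{k-1}\beta_{k-1}=\alpha_k(\beta_k+s_k)$ gives $\beta_{k-1}\ge\beta_k+s_k$.

For a move of such a seller $k$ to $\alpha_{k-1}$,

$$A=\frac{\alpha_{k-1}}{\alpha_k}p_k+d_k(\beta_k+s_k).$$

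If $\beta_k\ge\max(s_{k-1},s_k)$, Lemma 2 applies with $\pi=p_k\le d_ks_k$. The move would then raise his revenue and lower his cost. So $\beta_k<\max(s_{k-1},s_k)\le1$. For $3\le k\le n$, it follows that $\beta_{k-2}\ge\beta_k+s_k+s_{k-1}\ge2\beta_k$.

If $n\ge3$, take $j=\lfloor(n-3)/2\rfloor$. Then $1>\beta_{n-1-2j}\ge2^j\beta_{n-1}\ge2^j\sigma$. Hence $n\le4+\log_2(1/\underline c)$, which also holds for $n\le2$. Since $m=1+n+n_+$ and $\varphi^2>2$, (8) gives i). ∎

## Appendix V: Proof of Theorem 3

### A. Construction

In this appendix, disclosing sellers are numbered from the top, $k=0,\dots,m-1$, with $\alpha_k=10^{-k}$. Index $m$ stands for the silent sellers, with $\alpha_m=0$. Put $d_k=\alpha_k-\alpha_{k+1}$, $h_0=d_0$, and $1/h_k=1/d_k+1/d_{k-1}$ for $k\ge1$. Define

$$s_0=\frac{16.8}{50},\qquad s_k=\frac{20^{1-k}}{50}\ \ (1\le k<m),\qquad z_0=1,\qquad z_{k+1}=z_k-s_k,$$

$$p_k=h_ks_k,\qquad t_k=z_{k+1}-\frac1{\alpha_k}\Big(p_k+\sum_{k<j<m}\alpha_js_j\Big).$$

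At these prices, seller $k$ serves $[z_{k+1},z_k]$. The silent sellers have $t=2$ and cost $1$. The other costs are fixed in parts D and G.

In the *units of seller $i$*, we divide levels by $\alpha_i$, prices by $\alpha_is_i$, revenues by $\alpha_is_i^2$, and marginal costs by $s_i^2$. Types are measured from $z_{i+1}$ in units of $s_i$. Seller $i$ then has level $1$ and serves $[0,1]$. Write $p$ for his price, $b$ for the next lower level, $P_i=-u_0$, and $t_i=-\tau$, so that $\tau=p+u_0$.

| | $i=0$ | $0<i<m-1$ | $i=m-1$ |
|---|---|---|---|
| $b$ | $0.1$ | $0.1$ | $0$ |
| $p$ | $0.9$ | $9/11$ | $0.9$ |
| $u_0$ | in $(0,0.006)$ | in $[1/200,1/199]$ | $0$ |

For $0<i<m-1$, in the units of $i$,

$$-0.095\le t_{i+1}\le-0.0911. \tag{9}$$

In the original coordinates, $0<t_0<\dots<t_{m-1}<1$.

### B. Who Remains Active

A silent seller who moves to level $a$ cannot be active. If he were, a remaining silent seller would charge at most $a$ by Lemma 1(b), while his own line would be below $-a$.

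From now on the deviator is a disclosing seller. The silent sellers then charge zero and have positive shares. Primes on prices, intercepts, and revenues denote values after the deviation, and $\delta_k=p_k'-p_k$.

**Fact 1.** Suppose $k$ is inactive and alone at his level, and all disclosing sellers at lower levels have larger $t$. Then they are all inactive, and the silent sellers' interval ends at or before $t_k$.

Indeed, just to the right of $t_k$, the line of $k$ exceeds all flatter lines. A steeper line must cover it there. That line is nonnegative at $t_k$, and the fact follows.

Suppose sellers $0,\dots,k+1$ are active, keep their levels, and hold the highest levels. The pricing equations of $0,\dots,k$ give $\delta_k=\chi_k\delta_{k+1}$, where

$$\chi_0=\tfrac12,\qquad\chi_k=\frac{10}{22-\chi_{k-1}}\in[0.46,0.5]. \tag{10}$$

**Fact 2.** If $i$ moves to level $\alpha$, every $k<i$ with $\alpha_k>\alpha$ is active.

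Otherwise, take the first inactive $k$. By Fact 1, $k\ge1$ and the line of $k-1$ is now nonnegative at $t_k$. So his price and his lower cutoff have fallen. By (10), his upper cutoff has not fallen. He thus has a lower price and a larger share, contrary to Lemma 1(c).

Without a deviation, the same argument makes all $m$ sellers active. Their pricing equations are linear and strictly diagonally dominant, so the prices in part A are the unique equilibrium prices.

The costs chosen below leave each disclosing seller a positive profit. We therefore need only consider deviations after which the deviator is active. This excludes the level of any better seller.

### C. Jumping Above a Better Seller

Use the units of a seller $i\ge1$. Let a deviator with index at least $i$ be active at level $a=1+y\in(0,10)$, with intercept $P'$. His line crosses that of $i-1$ at $z_+$, where

$$(10-a)(z_+-1)=\delta_{i-1}-(P'-P_i)+y. \tag{11}$$

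Apply Lemma 1(b) to $i-1$, subtract his original pricing equation, and use (10) and (11). This gives

$$\delta_{i-1}\le\omega\,[P'-P_i-y(1+S)],\qquad\omega=\frac1{2+\kappa_+(10-a)}, \tag{12}$$

with equality if the deviator has the next level below $i-1$. Here $S=p_{i-1}/9$.

- For $i=1$, we have $S=16.8$ and $\kappa_+=0$.
- For $i\ge2$, we have $S=200/11$ and $\kappa_+=(2-\chi_{i-2})/90\in[1.5/90,1.54/90]$.

Thus $0.46\le\omega\le0.5$. For $a\ge1$, we also have $\omega\ge0.464$ and $\omega(1+S)\ge8.9$.

Now suppose the deviator has index greater than $i$ and $1<a<10$. Write $P'=av$. By (9), $v\ge-0.095$. Then (11) and (12) give

$$z_+\le1+\frac{0.051-7.849y}{9-y}\le1.006-0.872y .$$

Lemma 1(d) gives $P_i'\le(v-\tau)/2$, and this also holds if $i$ is inactive. So the deviator's lower cutoff is at least

$$\frac{av-P_i'}y\ge v+\frac{v+\tau}{2y}\ge-0.095+\frac{0.364}y .$$

His share is at most $1.101-2\sqrt{0.872\cdot0.364}<0$, a contradiction. Hence no seller can gain by passing a better seller.

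### D. Choice of Costs

In parts D–F, seller $i\ge1$ himself moves to $a=1+y\in(0,10)$. Write $\delta=\delta_i$, so that $P'-P_i=\delta-y\tau$. Put

$$\Lambda=10-b,\qquad w=\frac{a-b}\Lambda,\qquad h=(a-b)(1-w)=p+Hy-\frac{y^2}\Lambda,\qquad H=\frac{8+b}{\Lambda},$$

$$G_0=\tau+\frac9\Lambda,\qquad G_+=1+\tau+S,\qquad G_-=\tau-\frac{p_{i+1}}{0.9},\qquad g=\omega G_+ .$$

If $i<m-1$, then $H=9/11$, $G_0\in[1.7322,1.7324]$, and $G_-\in[9/11,0.8187]$. If $i=m-1$, then $H=0.8$, $G_0=1.8$, and $G_-$ plays no role. In both cases $g$ is nondecreasing in $a$, with

$$9.28\le g(1)\le9.35,\qquad 9.25\le g\le9.36\ \text{ on }[0.6,1.15].$$

For $a\in[0.6,1.15]$ and $i<k<m$, let $f_k$ be the gap above seller $k$. So $f_{i+1}=a-b$, and $f_k=d_{k-1}$ otherwise. Define

$$\gamma_m=0,\qquad\gamma_k=\frac1{2+(2-\gamma_{k+1})f_k/d_k}.$$

By induction, $\gamma_k\le1/20$ for $k>i+1$, and $\gamma_kf_k/d_k\le1/2$ for $i<k<m$. Write $\gamma=\gamma_{i+1}$. If $i<m-1$, then $\gamma=1/(2+\kappa_-(a-0.1))$ with a constant $\kappa_-\in[20,22.3]$. In particular, $\gamma\le1/(20a)$.

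Set

$$\mu=(1-w)\gamma,\qquad F(a)=\frac{G_0-wg-\mu G_-}{2-w\omega-\mu},\qquad c=2F(1)-H,$$

and give seller $i$ the cost $c$ in his own units. Substituting the bounds above yields $0.44\le F(1)\le0.45$, and so $0.06\le c\le0.1$. In the units of Section II, $c_i\ge0.06s_i^2\ge400^{-m}$.

### E. Large Moves

Put $B=P_{i-1}'/10+\tau$, and let $B_0$ be its original value. Then $B_0\le1.7228$ if $i<m-1$, and $B_0=1.8$ if $i=m-1$. Lemma 1(d), applied with $i-1$ and a silent seller, gives

$$0<p'\le\frac{aB}2,\qquad R'\le\frac{aB^2}{4(1-a/10)}. \tag{13}$$

By (12), $10(B-B_0)\le\omega(aB/2-p)-yg$. Since $\omega a/2<10$, any $\bar B$ satisfying the reverse inequality is an upper bound on $B$.

*Case $a\le0.6$.* The choice $\bar B=B_0-0.935y$ works, because $a\bar B/2\le p$. With $\bar B$ in place of $B$, the revenue bound in (13) increases in $a$. At $a=0.6$ it is below $0.702$ if $i<m-1$, and below $0.755$ if $i=m-1$. So $R'<p-0.1\le p-c$, and the move is unprofitable.

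*Case $a\ge1.15$.* The choice $\bar B=B_0+0.007-0.928y$ works, because

$$a\bar B/2\le(B_0+0.935)^2/7.424\le p+0.14 .$$

Positivity of $\bar B$ forces $a<3$. On this range the revenue bound decreases, since $1/a+1/(10-a)<1<1.856/\bar B$. At $a=1.15$ it is below $0.822$ if $i<m-1$, and below $0.904$ if $i=m-1$. Revenue thus rises by at most $0.004$, while cost rises by at least $0.009$.

### F. Small Moves

Let $0.6\le a\le1.15$. Equality holds in (12), so $\delta_{i-1}=\omega\delta-yg$.

*Step 1: if $i<m-1$, seller $i+1$ stays active.* Otherwise, Fact 1 and (9) put the deviator's lower cutoff below $-0.091$. Then $p'\le0.733a$ and $\delta\le0.025$. By (11),

$$(10-a)(z_+-1)=-(1-\omega)\delta-y(g-1-\tau)\ge-1.15 .$$

So $z_+\ge0.87$, and his share is at least $0.96$. Since $h\ge0.79a$, Lemma 1(c) gives $p'\ge0.75a$, a contradiction.

Equality therefore holds for the deviator in Lemma 1(d). With $\delta_m=0$, this gives $R'=(p')^2/h$ and

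$$(2-w\omega)\delta=y(G_0-wg)+(1-w)\delta_{i+1}. \tag{14}$$

*Step 2: the effect of driving out lower sellers.* Put $X_{i+1}=\delta-yG_-$, and $X_k=\delta_{k-1}$ for $k>i+1$. Define $e_k=\delta_k-\gamma_kX_k$ and $e=e_{i+1}$. We claim that

$$e=0\ \text{ if }y\le0,\qquad e\le0.47y^2\ \text{ if }y>0. \tag{15}$$

This is trivial for $i=m-1$. Otherwise, by Fact 1, the active sellers below $i$ are $i+1,\dots,n$ for some $n$. Let $\zeta_{k+1}$ be the change in the lower cutoff of $k$, and put $Y_k=\delta_k/d_k+\zeta_{k+1}$. Subtracting the original pricing equation of $k$ from Lemma 1(c) gives

$$X_k\le2\delta_k+f_kY_k\qquad(i<k\le n). \tag{16}$$

If $k<n$ or $k=m-1$, equality holds and $\zeta_{k+1}=(\delta_k-\delta_{k+1})/d_k$. In that case

$$e_k=(\gamma_kf_k/d_k)\,e_{k+1}. \tag{17}$$

If $n=m-1$, then $e_m=0$ gives $e=0$. Assume now that $n<m-1$, and put $j=n-i-1$.

We first bound $y$ from below. In the units of $n$, Fact 1 and (9) give $\zeta_{n+1}\le-0.0911$ and $\delta_n=\zeta_{n+1}+u_0\le-0.086$. Hence $Y_n\le-0.186$ in those units. If $k>i+1$ and $\delta_k,Y_k<0$, then (16) gives $\delta_{k-1}/d_{k-1}\le Y_k$ and $\zeta_k\le Y_k$. So $\delta_{k-1}<0$ and $Y_{k-1}\le2Y_k$. In the units of $i$, we obtain

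$$\delta_k<0\quad(i<k\le n),\qquad Y_{i+1}\le-0.0093\cdot10^{-j}. \tag{18}$$

Put $K=G_--(G_0-wg)/(2-w\omega)$. By (14), $X_{i+1}\ge-yK+\delta_{i+1}$. Together with (16), this gives $yK\ge(a-0.1)|Y_{i+1}|$. The bounds in part D give $K>0$ throughout, and $K\le0.38$ for $0\le y\le0.022$. Hence $y>0$ and $yK\ge0.00837\cdot10^{-j}$, so

$$y\ge0.022\cdot10^{-j}. \tag{19}$$

Next we bound $e$ from above. Apply Lemma 1(d) to $n$, using $n-1$ and a silent seller. In the units of $n$, we have $B_0/2-p\le0.0433$. In the units of $i$, it follows that

$$\delta_n\le0.0433\,\alpha_ns_n+\begin{cases}\delta_{n-1}/20,&j\ge1,\\(\delta-yp)/(20a),&j=0,\end{cases}$$

where $\alpha_ns_n=200^{-j-1}$. We have $X_n<0$ by (16). For $j=0$, we also have $\delta-yp\le X_n+0.00052y$. The bounds on $\gamma_n$ therefore give $e_n\le0.045\,\alpha_ns_n$ in both cases. By (17) and (19),

$$e\le2.25\cdot10^{-4}\cdot400^{-j}\le0.47y^2 .$$

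This proves (15).

*Step 3: the direct loss is larger.* Substituting $\delta_{i+1}=\gamma X_{i+1}+e$ into (14) gives

$$p'=q+\frac{(1-w)e}{2-w\omega-\mu},\qquad q=p+yF(a).$$

Put $J=H-y/\Lambda-F(a)$, so that $q=h-yJ$. Expanding $q^2/h=2q-h+(q-h)^2/h$ gives

$$\frac{q^2}h-p-cy=2y\big(F(a)-F(1)\big)+y^2\Big(\frac1\Lambda+\frac{J^2}h\Big). \tag{20}$$

The bounds in part D give $0.349\le F\le0.68$. Hence $J\ge0.1$. They also give $J^2/h\le0.56$ for $y\le0$, and $J^2/h\le0.27$ for $y\ge0$.

With dots denoting derivatives in $a$,

$$(2-w\omega-\mu)\dot F=-(\dot w\omega+w\dot\omega)(G_+-F)-\dot\mu(G_--F)\le-0.891+0.47|\dot\mu| .$$

Here we used $\dot w\ge1/10$ and $\dot\omega\ge0$. Moreover,

$$|\dot\mu|\le\frac1{20a}\Big(\frac1{9.9}+\frac1{a-0.1}\Big).$$

This is at most $0.176$ throughout, and at most $0.061$ for $a\ge1$. So $2\dot F\le-0.80$ throughout, and $2\dot F\le-0.86$ for $a\ge1$. Consequently, (20) is at most $-0.1y^2$ for $y\le0$, and at most $-0.48y^2$ for $y\ge0$.

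If $e\le0$, then $0<p'\le q$ and $R'\le q^2/h$. If $e>0$, then $y>0$ and $p'\le q+e/2\le h$, because $e/2\le0.235y^2\le yJ$. In that case $R'\le q^2/h+e$. By (15), both cases give $R'-p-cy\le0$. No small move is profitable.

### G. The Top Seller

Use the units of seller $0$ and give him the cost $0.06$, so his profit is $0.84$. In the units of Section II, this cost exceeds $400^{-m}$.

At level $a=1+y$, his revenue is at most $a(1+\tau)^2/4\le0.9083a$. So moves to $a\le0.99$ are unprofitable.

Let $0.99<a<1$. We claim that $\delta_1\le0$. This is clear if seller $1$ is inactive. If he is active and a lower disclosing seller is not, the induction leading to (18) applies unchanged. If all are active, then

$$\delta_1=\gamma(\delta-yG_-),\qquad 2\delta=y(1+\tau)+\delta_1,$$

with $\gamma$ and $G_-$ defined as in part D. Since $G_-\le\tau<(1+\tau)/2$ and $y<0$, we again get $\delta_1<0$.

The top seller's share is therefore at most $(1.8+1.9y-p')/(0.9+y)$. Hence

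$$R'\le\frac{(0.9+0.95y)^2}{0.9+y}\le0.9+0.8y .$$

He loses more revenue than he saves in cost. All deviations have now been excluded, under every selection of pricing equilibria. ∎
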